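# Nonlinear Causal Effects under Arbitrary Hidden Confounding: Choke Points Are the Only Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear models, invalid instruments can imitate valid ones by acting through a hidden choke point. We ask how large this ambiguity becomes when the causal effect is an unknown function, and show that it stays one-dimensional. Suppose the effect is additive and the treatment's error term contains an independent Gaussian summand, of any unknown positive variance. Under a weak tail condition, the observational distribution then determines the causal curve up to an affine function, whatever the hidden confounding. No instrument, faithfulness or genericity assumption is used. Instrumental variable discovery thus reduces to finding one slope, for which a binary instrument suffices. We also prove that nonlinear Gaussian additive noise models keep their identifiability under arbitrary additive confounding: the causal order is identified, and so is the graph when the mechanisms are linearly independent. Finally, we show that the minimax rate for the nonlinear part of the curve is exactly $(\log n)^{-1/2}$.

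## 1 CONTRIBUTION

Consider a treatment $X$ and an outcome $Y$ with structural equations

$$X=A+e,\qquad Y=f(X)+B. \tag{1}$$

Here $e\sim N(0,\sigma^2)$, with $\sigma>0$ unknown, is a part of the error term of $X$ that is independent of $(A,B)$. Everything else that acts on $X$ is collected in $A$, and everything else that acts on $Y$ in $B$. **The joint distribution of $(A,B)$ is arbitrary.** It may come from any number of hidden variables, connected by any graph and any nonlinear mechanisms. Our target is the causal curve $f$, which equals $E[Y\mid do(X=x)]$ up to a constant whenever that mean exists.

Silva and Shimizu (2015, 2017) studied how to learn a linear $f$ by searching for instrumental variables (IVs). They found an equivalence class that their tests cannot resolve, in which the candidate instruments act through a *choke point*. They named nonlinear additive models as a next step. One would expect the class to become infinite-dimensional there, since the confounder can produce any regression function $E[B\mid X]$ in a very large family.

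We prove three main results.

1. Hidden confounding can change the apparent causal curve only by a polynomial of degree two. Under a weak tail condition it can change it only by an affine function. When $Y$ also has a Gaussian error, each affine change is realized by a choke point (Theorems 1 and 2).
2. For a whole system of nonlinear equations with an unknown graph, we find the exact equivalence class. The causal order is identified even if every pair of variables is confounded, and a linear independence condition identifies the graph (Theorem 4).
3. The nonlinear part of $f$ can be estimated uniformly over sub-Gaussian confounding, and we determine the optimal rate (Theorem 5).

Section 2 reviews the problem and related work. Section 3 gives the identification theory, and Section 4 its statistical cost. Section 5 contains examples, two of which show that our assumptions cannot simply be dropped. The longer proofs are in the Appendix.

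## 2 BACKGROUND

Let $\mathbf V$ be observed covariates that are not affected by $X$ or $Y$, so that $e$ is independent of $(\mathbf V,A,B)$. The graphical criteria of Brito and Pearl (2002) call $W\in\mathbf V$ an instrument given $\mathbf Z\subset\mathbf V$ when two conditions hold: $\mathbf Z$ leaves $W$ connected to $X$, and $\mathbf Z$ d-separates $W$ from $Y$ once the edge $X\to Y$ is deleted. In (1), the second condition gives $W\perp\!\!\!\perp B\mid\mathbf Z$.

When $f$ is linear, each instrument expresses the slope as a ratio of covariances. Equality of two such ratios is a testable *tetrad constraint*. Now suppose two candidates reach $X$ and $Y$ only through a hidden common cause $U$. In a linear model their ratios still agree, but on the wrong value. This $U$ is the choke point.

When $f$ is unrestricted, the usual approach solves $E[Y-h(X)\mid W]=\text{constant}$ for $h$. Uniqueness needs a completeness condition (Newey and Powell, 2003), which fails if $X$ is continuous and $W$ takes finitely many values. Choke points can also distort the shape of the solution, as Section 5 shows.

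### 2.1 Previous Work

Hoyer et al. (2009) and Peters et al. (2014) proved that nonlinear additive noise models are identifiable when there is no hidden confounding. Extensions restrict the confounding or avoid the confounded edges. Janzing et al. (2009) consider one confounder and no direct effect. Maeda and Shimizu (2021) detect confounded pairs and leave their relation undetermined, while Ashman et al. (2023) exclude confounding between a parent and its child. Li et al. (2024) take the combined errors to be jointly Gaussian. Agrawal et al. (2023) use confounders that affect many observed variables. General confounding is allowed by Wang and Drton (2023) and Tramontano et al. (2024), but their observed effects are linear and their results are generic.

For IVs, validity is untestable with a continuous treatment and no structural restriction (Gunsilius, 2021). Guo et al. (2024) test it in nonlinear additive models, using completeness and a distributional non-degeneracy condition. See also Guo et al. (2026) for sets of instruments.

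Closest in form to our results is the theorem of Kivva et al. (2022) that a piecewise affine generator with a Gaussian mixture input is identified up to an affine map. Our maps are triangular, but they need not be piecewise affine, and the mixing distribution need not be discrete.

### 2.2 Directions

We place no model on the confounder and use only the smoothing produced by $e$. Changing $e$ moves $(X,Y)$ along a vertical translate of the graph of $f$. A second explanation of the data would require Gaussian smoothness along a second family of curves, and we show that the two families must differ by a line.

The tools are classical. Growth bounds for entire functions underlie Cramér's (1936) decomposition theorem and the theory of phase retrieval (Akutowicz, 1956). The step that removes the quadratic term is a form of Hardy's (1933) uncertainty principle. To our knowledge, their use for (1) and the resulting theorems are new.

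## 3 THEORY

### 3.1 Preliminaries

A *representation* of the law of $(X,Y)$ is a model (1), with Borel $f$, that generates this law. Its curve $f$ is then called *compatible*. When covariates are present, a representation must generate the law of $(\mathbf V,X,Y)$. Tildes denote a second representation. Curves are compared Lebesgue almost everywhere. Part of $e$ can always be moved into $A$, so any two representations may be given the same $\sigma$.

Let $\varphi_\sigma$ be the density of $e$, and put $M=\varphi_\sigma(0)$. For complex $z$ and real $t$ define

$$H(z,t)=E\big[\varphi_\sigma(z-A)\,e^{itB}\big].$$

This function is continuous in $(z,t)$ and entire in $z$, and

$$|H(z,t)|\le M\exp\{(\operatorname{Im}z)^2/2\sigma^2\},\qquad \int H(x,t)\,dx=E\,e^{itB}. \tag{2}$$

The density of $X$ is $p(x)=H(x,0)>0$. For almost every $x$,

$$F(x,t):=p(x)\,E[e^{itY}\mid X=x]=e^{itf(x)}H(x,t). \tag{3}$$

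The left side depends only on the observed law.

Call $B$ *band-limited* if $Ee^{itB}$ vanishes outside a bounded interval. This is exceptional. It cannot happen if $Ee^{\delta|B|}<\infty$ for some $\delta>0$, since the characteristic function is then real analytic. It also fails for heavy-tailed laws such as the Cauchy.

### 3.2 The Role of Gaussianity

**Theorem 1 (Rigidity).** *Let $f$ and $\tilde f$ be the curves of two representations of the same law.*

*(a) The difference $f-\tilde f$ is a polynomial of degree at most two.*

*(b) If $B$ is not band-limited, $f-\tilde f$ is affine.*

*(c) If in addition the law of $B$ has no nondegenerate Gaussian convolution factor, $f-\tilde f$ is constant.*

The theorem has no exceptional set of parameters, and it asks for no smoothness of either curve. The conditions in (b) and (c) concern only one of the two representations.

In particular, a nonlinear effect cannot be explained away. Consider any rival model in which the Gaussian error of $X$ does not reach $Y$. This covers pure confounding, reverse causation, and any mixture of the two. Such a model is a representation with $\tilde f=0$ and $\tilde B=Y$. Under the condition in (b), it can fit the data only if $f$ is affine.

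### 3.3 Equivalence Class Characterization

**Theorem 2 (Choke Point Equivalence Class).** *Suppose $B$ is not band-limited and $B=B_0+e_Y$, where $e_Y\sim N(0,\tau^2)$, $\tau>0$, is independent of $(\mathbf V,A,B_0,e)$. Then the curves compatible with the law of $(\mathbf V,X,Y)$ are exactly*

$$f(x)+cx+c_0,\qquad c,c_0\in\mathbb R .$$

*Each is realized by a model in which $\mathbf V$ acts on $X$ through a single hidden variable $U$, and $U$ enters the equation of $Y$ with coefficient $-c$.*

***Proof of Theorem 2.*** Theorem 1(b) excludes all other curves. Given $c$, choose $s>0$ so small that $\operatorname{diag}(\sigma^2,\tau^2)-s^2(1,c)^T(1,c)$ is positive definite. Then we may write $(e,e_Y)=\tilde e\,(1,c)+(N_1,N_2)$, where $\tilde e\sim N(0,s^2)$ and the Gaussian vector $(N_1,N_2)$ are independent of each other and of $(\mathbf V,A,B_0)$. With $U=A+N_1$,

$$X=U+\tilde e,\qquad Y=\{f(X)+cX+c_0\}+\{B_0+N_2-cU-c_0\}.\qquad\Box$$

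So the linear choke point accounts for the entire ambiguity of the nonlinear problem. Instruments are needed only to settle one number. Write $\gamma_{wt.\mathbf z}=E[\operatorname{Cov}(W,T\mid\mathbf Z)]$.

**Corollary 3 (Reduction to the Linear Problem).** *Suppose $B$ is not band-limited and $W,X,B$ have finite variances. Take any compatible curve $f_0$ and put $Y_0=Y-f_0(X)$. If $W\perp\!\!\!\perp B\mid\mathbf Z$ and $\gamma_{wx.\mathbf z}\ne0$, then*

$$f(x)=f_0(x)+\frac{\gamma_{wy_0.\mathbf z}}{\gamma_{wx.\mathbf z}}\,x+\text{constant}.$$

***Proof of Corollary 3.*** By Theorem 1(b), $f-f_0$ is affine, with slope $\lambda$ say. Hence $Y_0=\lambda X+B+\text{constant}$. Take conditional covariances with $W$. $\Box$

One binary instrument therefore identifies the whole curve, without completeness. Two instruments, each with its own conditioning set, satisfy a tetrad constraint in $(X,Y_0)$. If more than half of a list of relevant candidates are valid, as in Kang et al. (2016), the median of their ratios identifies $f$ up to a constant.

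### 3.4 Unknown Graphs

Now let no causal order be known. For a directed acyclic graph $\mathcal G$ on $\{1,\dots,q\}$, consider

$$V_j=f_j(V_{pa(j)})+U_j+e_j,\qquad j=1,\dots,q. \tag{4}$$

The $f_j$ are continuous. The $e_j$ are nondegenerate Gaussians, independent of each other and of $(U_1,\dots,U_q)$. The joint law of the hidden contributions $U_j$ is arbitrary, and $U_j$ absorbs any non-Gaussian part of the error of $V_j$. Unlike in Section 3.3, hidden variables here have no observed parents.

The *residual map* is $r(v)=(v_j-f_j(v_{pa(j)}))_{j\le q}$. We call a function *affine in $v_k$* if it is so for every fixed value of its other arguments. We use two conditions.

- **(N)** For each edge $k\to j$, the function $f_j$ is not affine in $v_k$.
- **(N+)** For each $k$, no nontrivial linear combination, with constant coefficients, of the mechanisms $f_j$ of the children of $k$ is affine in $v_k$.

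Condition (N) is the nonlinearity that Peters et al. (2014) require in the unconfounded Gaussian case. Condition (N+) implies (N). For smooth mechanisms it says that the functions $\partial^2f_j/\partial v_k^2$, over the children $j$ of $k$, are linearly independent.

**Theorem 4 (Identifiability under Arbitrary Confounding).** *Let a model (4) satisfy (N), with $Ee^{\delta|U_j|}<\infty$ for all $j$ and some $\delta>0$. Let any other model (4), with graph $\tilde{\mathcal G}$ and residual map $\tilde r$, generate the same law.*

*(a) Every topological order of $\tilde{\mathcal G}$ is one of $\mathcal G$. Hence the ancestor relation of $\mathcal G$ is the unique smallest one compatible with the law.*

*(b) In such an order, $\tilde r=Lr+c$ for a constant unit lower triangular matrix $L$ and a constant vector $c$. Conversely, every such $L$ and $c$, in any topological order of $\mathcal G$, define a model (4) with the same law.*

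*(c) Under (N+), every edge of $\mathcal G$ is an edge of $\tilde{\mathcal G}$, and $\tilde{\mathcal G}=\mathcal G$ if both models satisfy (N+). If (N+) holds and $\tilde{\mathcal G}=\mathcal G$, then for $i\neq j$ we have $L_{ji}=0$ unless $\{i\}\cup pa(i)\subseteq pa(j)$.*

This solves IV discovery for these models. Suppose $X\to Y$ are the last two variables. By (b), $\tilde f_Y-f_Y$ equals $-L_{YX}\,x$ plus a function of the covariates. Under (N+), the law determines $\mathcal G$ as the unique minimal graph. By (b) and (c), the effect of $X$ on $Y$ is then identified in that graph exactly when $X$ has a parent that is not a parent of $Y$. One such instrument is enough. It need not be known in advance, and it may be confounded with $Y$.

## 4 CHALLENGES AND THE OPTIMAL RATE

Theorem 1 relies on analytic continuation, so it does not by itself imply that anything can be learned uniformly from samples. We now determine what can.

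Let $\mathcal C(\sigma,K)$ consist of the representations (1) in which $e$ has variance $\sigma^2$, $f$ is $K$-Lipschitz, $|f(0)|\le K$, and $E\exp\{(A^2+B^2)/K^2\}\le2$. The dependence between $A$ and $B$ remains unrestricted. We measure the error in the nonlinear part by

$$\|g\|_*=\inf_{c,c_0}\ \sup_{|x|\le1}|g(x)-cx-c_0|.$$

Let $\mathcal W$ denote the 1-Wasserstein distance. Fix a countable subfamily of $\mathcal C(\sigma,K)$ whose observed laws are $\mathcal W$-dense among those of the class. Given $n$ independent observations of $(X,Y)$, choose the first member whose distance to the empirical law is within $1/n$ of the infimum. Call its curve $\hat f_n$.

**Theorem 5 (Minimax Rate).** *Let $\sigma>0$, and let $K$ be sufficiently large given $\sigma$.*

*(a) There are constants $0<c<C$ such that, for all large $n$,*

$$\frac{c}{\sqrt{\log n}}\le\inf_{\hat f}\sup_{\mathcal C(\sigma,K)}E\|\hat f-f\|_*\le\sup_{\mathcal C(\sigma,K)}E\|\hat f_n-f\|_*\le\frac{C}{\sqrt{\log n}} .$$

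*(b) Suppose the true model lies in $\mathcal C(\sigma,K)$ and $|E[e^{itY}\mid X=x]|\ge c_1t^{-\beta}$ for $|x|\le1$ and $t\ge1$, with $c_1,\beta>0$. Then the same estimator also recovers the slope, at a polynomial rate. For some $\alpha>0$ depending on $\beta$,*

$$\sup_{|x|\le1}\big|\hat f_n(x)-\hat f_n(0)-f(x)+f(0)\big|=O_P(n^{-\alpha}).$$

In the worst case, estimating the nonlinear part to accuracy $a$ therefore takes $\exp\{\Theta(a^{-2})\}$ observations. Logarithmic rates are familiar from Gaussian deconvolution (Fan, 1991). The estimator $\hat f_n$ is a theoretical device, and we make no claim about its computational cost.

## 5 EXAMPLES

**A nonlinear choke point is exposed.** Let $U=u(W)+e_U$, where $e_U$ is Gaussian and independent of $W$, and $u(W)$ is bounded with infinite support. Put $A=a(U)$ and $B=b(U)$, with $a,b$ continuous and of at most quadratic growth. Then $B$ has an exponential moment.

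For $a(U)=U$ and $b(U)=U^2$, the wrong curve $h(x)=f(x)+x^2$ gives $E[Y-h(X)\mid W]=-\sigma^2$. The usual moment condition thus accepts $W$, however many components $W$ has.

By Theorem 1, this $h$ is not compatible. More generally, a compatible curve satisfies the moment condition only if $E[(b+ca)(U)\mid W]$ is constant for some $c$. The Gaussian convolution of $b+ca$ is then constant on a set with an accumulation point, and hence everywhere by analyticity. So $b+ca$ is constant. The choke point escapes detection only if it acts linearly on both $X$ and $Y$ through the single variable $a(U)$.

**Laplace noise gives no rigidity.** Let $X,Y$ be independent with the logistic density $k$, for which $|k'|,|k''|\le k$. Take any $f$ with bounded first and second derivatives. The density $g(x,b)=k(x)k(b+f(x))$ of $(X,Y-f(X))$ satisfies $|\partial_x^2g|\le Cg$. For small $s$, therefore, $g-s^2\partial_x^2g$ is a probability density. Its convolution in $x$ with the Laplace law of scale $s$ is $g$. Hence every such $f$ is compatible if $e$ is allowed to be Laplace. In this problem, non-Gaussian noise can be less informative than Gaussian noise.

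**The quadratic term can occur.** Let $A$ and $e$ be $N(0,\frac12)$. For a small $\epsilon>0$ put $\zeta=\epsilon(|t|\pm it)$, and let $\psi(t)=(1-|t|)_+^2$. Given $A=x$, let $B_\pm$ have characteristic function

$$\psi(t)(1-\zeta)^{-1/2}\exp\{-2x^2\zeta/(1-\zeta)\}. \tag{5}$$

A Gaussian integral gives $H_\pm(x,t)=\psi(t)(2\pi)^{-1/2}e^{-(1+\zeta)x^2/2}$, so $H_-=e^{it\epsilon x^2}H_+$. By (3), the curve $\epsilon x^2$ with $B_+$ and the curve $0$ with $B_-$ generate the same law.

It remains to check that (5) is a characteristic function. It is Hermitian and equals one at zero. Put $w=2\epsilon x^2$ and remove the shift factor $e^{\mp iwt}$. What remains is $\psi(t)e^{-w|t|}+g(t)$, where

$$g(t)=\psi(t)e^{-w|t|}\big[(1-\zeta)^{-1/2}e^{-2x^2\zeta^2/(1-\zeta)}-1\big].$$

The inverse Fourier transform of $\psi$ is a positive multiple of $(b-\sin b)/b^3$, which is at least $c/(1+b^2)$. Convolving with a Cauchy density shows that the inverse transform of $\psi e^{-w|t|}$ is at least $c(1+w)/\{(1+w)^2+b^2\}$. Differentiating $g$ twice on each side of zero shows, uniformly in $x$, that $\|g\|_1\le C\epsilon/(1+w)$ and that $g'$ has total variation at most $C\epsilon$. So the inverse transform of $g$ is at most $C\epsilon\min\{(1+w)^{-1},b^{-2}\}$ in modulus. The sum is positive for small $\epsilon$.

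## 6 CONCLUSION

With an additive effect and some Gaussian noise in the treatment, the shape of the causal curve is determined by the observational distribution. Choke points alter the slope and nothing else, so the nonlinear IV discovery problem reduces to the linear one. The same rigidity removes causal sufficiency from the identifiability of the causal order in nonlinear Gaussian additive noise models.

Additivity and the Gaussian summand are substantive assumptions, and the worst-case rate is slow. It would be useful to have an efficient estimator, a description of all noise laws for which rigidity holds, and a version of Theorem 4 with hidden mediators.

## References

R. Agrawal, C. Squires, N. Prasad and C. Uhler. The DeCAMFounder: nonlinear causal discovery in the presence of hidden variables. *JRSS B*, 2023.

E. Akutowicz. On the determination of the phase of a Fourier integral, I. *Trans. AMS*, 1956.

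M. Ashman, C. Ma, A. Hilmkil, J. Jennings and C. Zhang. Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*, 2023.

C. Brito and J. Pearl. Generalized instrumental variables. *UAI*, 2002.

H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 1936.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 2015.

F. Gunsilius. Nontestability of instrument validity under continuous treatments. *Biometrika*, 2021.

X. Guo, Z. Li, B. Huang, Y. Zeng, Z. Geng and F. Xie. Testability of instrumental variables in additive nonlinear, non-constant effects models. arXiv:2411.12184, 2024.

X. Guo et al. Testing the validity of instrumental variable sets in causal additive models with non-constant effects. arXiv:2608.19771, 2026.

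G. H. Hardy. A theorem concerning Fourier transforms. *J. London Math. Soc.*, 1933.

P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS 21*, 2009.

D. Janzing, J. Peters, J. Mooij and B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

H. Kang, A. Zhang, T. Cai and D. Small. Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *JASA*, 2016.

B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

C. Li, X. Shen and W. Pan. Nonlinear causal discovery with confounders. *JASA*, 2024.

T. N. Maeda and S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.

W. Newey and J. Powell. Instrumental variable estimation of nonparametric models. *Econometrica*, 2003.

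J. Peters, J. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.

R. Silva and S. Shimizu. Learning instrumental variables with non-Gaussianity assumptions: theoretical limitations and practical algorithms. arXiv:1511.02722, 2015.

R. Silva and S. Shimizu. Learning instrumental variables with structural and non-Gaussianity assumptions. *JMLR*, 2017.

E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd edition. Oxford, 1986.

D. Tramontano, M. Drton and J. Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

Y. S. Wang and M. Drton. Causal discovery with unobserved confounding and non-Gaussian data. *JMLR*, 2023.

## APPENDIX: Supplementary Material

We prove Theorems 1, 4 and 5, in that order.

***Proof of Theorem 1.*** Put $d=f-\tilde f$. Apply (3) for rational $t$ and use continuity in $t$. This gives a set of $x$ of full measure on which

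$$e^{itd(x)}H(x,t)=\tilde H(x,t)\quad\text{for all real }t. \tag{6}$$

*Step 1: $d$ is entire.* Choose $t_0>0$ such that $Ee^{itB}\neq0$ on $[0,t_0]$. By (2), $H(\cdot,t)\not\equiv0$ for these $t$. So $Q_t=\tilde H(\cdot,t)/H(\cdot,t)$ is meromorphic on $\mathbb C$ and equals $e^{itd}$ almost everywhere on $\mathbb R$.

It follows that $Q_{t_0}=(Q_{t_0/n})^n$ for every $n\ge1$. The order of any zero or pole of $Q_{t_0}$ is then divisible by every $n$, so there are none. Hence $Q_{t_0}=e^{it_0D}$ with $D$ entire, and $Q_{t_0/n}$ is a constant multiple of $e^{it_0D/n}$.

Thus, outside a null set, any two values of $d-D$ differ by an element of $(2\pi n/t_0)\mathbb Z$, for every $n$. They must be equal. After adding a constant to $D$, we have $d=D$ almost everywhere, and $D$ is real on $\mathbb R$. By the identity theorem, (6) extends to $e^{itD}H=\tilde H$ on $\mathbb C$, for all real $t$.

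*Step 2: $D$ grows slowly.* Take any $t>0$ and real $x_0$ with $H(x_0,t)\ne0$. We have $\log|H|=\log|\tilde H|+t\operatorname{Im}D$, and both $H$ and $\tilde H$ obey (2). So at $z=x_0+Re^{i\theta}$,

$$\log|H(z,t)|\le\log M+\frac{R^2\sin^2\theta}{2\sigma^2}+t\min\{0,\operatorname{Im}D(z)\}.$$

Let $\langle\cdot\rangle$ denote the average over $\theta$. Since $\langle\operatorname{Im}D\rangle=\operatorname{Im}D(x_0)=0$, the minimum has average $-\frac12\langle|\operatorname{Im}D|\rangle$. Subharmonicity of $\log|H|$ gives

$$\frac t2\,\langle|\operatorname{Im}D|\rangle\le\frac{R^2}{4\sigma^2}+\log\frac{M}{|H(x_0,t)|}.$$

For $k\ge1$, the Taylor coefficients of $D$ at $x_0$ satisfy $D_kR^k=2i\langle e^{-ik\theta}\operatorname{Im}D\rangle$. Therefore

$$|D_k|R^k\le\frac{R^2}{\sigma^2t}+\frac4t\log\frac{M}{|H(x_0,t)|}.$$

Letting $R\to\infty$ gives $D_k=0$ for $k\ge3$, which is (a).

It also gives $|D_2|\le1/(\sigma^2t)$, where $D_2$ now does not depend on $x_0$. If $B$ is not band-limited, (2) allows arbitrarily large $t$. So $D_2=0$, which is (b).

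For (c), let $d(x)=cx+c_0$. The variable $B$ has the law of $Y-f(X)$. In the second representation this equals $(\tilde B-c\tilde A-c_0)-c\tilde e$, which has a Gaussian factor unless $c=0$. $\Box$

***Proof of Theorem 4.*** We use Theorem 1 conditionally. Suppose two models of $(\mathbf Z,X,Y)$ have the form (1) with curves $f(x,\mathbf z)$ and $\tilde f(x,\mathbf z)$, and in each the Gaussian term is independent of $(\mathbf Z,A,B)$. Conditioning on $\mathbf Z=\mathbf z$ gives two representations of one law, for almost every $\mathbf z$. An exponential moment of $B$ persists for almost every $\mathbf z$. So $f-\tilde f$ is affine in $x$ for almost every $\mathbf z$.

The residual map is a homeomorphism that preserves Lebesgue measure, and $r(V)$ has a positive density. All vectors on which we condition below therefore have full support. By continuity of the curves, the conclusion holds for every $\mathbf z$.

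(a) Let $k$ be childless in $\tilde{\mathcal G}$. Suppose it has children in $\mathcal G$, and let $j$ be the first of them in a topological order of $\mathcal G$. Let $\mathbf Z$ consist of the variables, other than $V_k$, that do not descend from $k$ in $\mathcal G$. By the choice of $j$, all parents of $j$ except $k$ lie in $\mathbf Z$.

The first model represents $(V_k,V_j)$ given $\mathbf Z$ with noise $e_k$, curve $f_j$ and $B=U_j+e_j$. In the second model, $\tilde e_k$ is independent of $\tilde U_k$ and all other observed variables jointly. That model therefore represents the same pair with curve $0$ and $\tilde B=V_j$. So $f_j$ is affine in $v_k$, contradicting (N).

Hence $k$ is childless in both graphs. Deleting it leaves two models that satisfy the same hypotheses, and induction proves the first claim. The second follows because a partial order is the intersection of its linear extensions.

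(b) Number the variables in a common topological order. The functions $\tilde r_1$ and $r_1$ differ by a constant. Suppose $\tilde r_{<j}=L'r_{<j}+c'$ with $L'$ unit lower triangular. Put $\varepsilon=r_{<j}(V)$, and regard $d=f_j-\tilde f_j$ as a continuous function of $\varepsilon\in\mathbb R^{j-1}$. In the two models,

$$\varepsilon=U_{<j}+e_{<j},\qquad \varepsilon=L'^{-1}(\tilde U_{<j}-c')+L'^{-1}\tilde e_{<j}.$$

In each, the last term is a nondegenerate Gaussian vector, independent of the preceding term and the $j$th residual jointly.

Fix any direction, and choose linear coordinates in which it is the first axis. A nondegenerate Gaussian vector has an independent Gaussian summand supported on that axis. Apply the conditional form of Theorem 1, with $X$ the first coordinate of $\varepsilon$, $\mathbf Z$ the other coordinates, and $Y=V_j$. It shows that $d$ is affine on every line in the chosen direction. A function that is affine on all lines is affine. Since $\tilde r_j=r_j+d$, the induction is complete.

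Conversely, $v_j-(Lr(v)+c)_j$ is a continuous function of the earlier variables. The vector $Le$ is a nondegenerate Gaussian, so it has an independent summand $N(0,s^2I)$ for small $s$. Take this summand as $\tilde e$, and the rest of $Lr(V)+c$ as $\tilde U$.

(c) By (b),

$$\tilde f_j=f_j+\sum_{i<j}L_{ji}f_i-\sum_{i<j}L_{ji}v_i-c_j .$$

Suppose $k$ is a parent of $j$, or of some $i<j$ with $L_{ji}\ne0$. By (N+), $\tilde f_j$ is not affine in $v_k$. For any other $k<j$, it has constant slope $-L_{jk}$ in $v_k$. So the parents of $j$ in $\tilde{\mathcal G}$ include $pa(j)$, and include $\{i\}\cup pa(i)$ whenever $i<j$ and $L_{ji}\ne0$.

Finally, (b) shows that the $\tilde U_j$ have exponential moments. If the second model satisfies (N+), we may exchange the roles of the models and obtain $\tilde{\mathcal G}=\mathcal G$. $\Box$

For Theorem 5 we need a standard estimate of Landau (Titchmarsh, 1986, Section 3.9, Lemma α), together with Jensen's bound on the number of zeros.

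**Lemma 6.** *Let $h$ be analytic on $|z|\le4\rho$, with $h(0)\ne0$ and $|h|\le e^m|h(0)|$, where $m\geq1$. Then $h$ has at most $m/\log2$ zeros $z_i$ in $|z|\le2\rho$, and*

$$\Big|\frac{h'(z)}{h(z)}-\sum_i\frac1{z-z_i}\Big|\le\frac{Cm}\rho\qquad\text{for }|z|\le\rho,$$

*with an absolute constant $C$.*

We use three facts about such an $h$. Averages are with respect to area on the disc $|z|\le\rho$.

- **(L1)** The nonnegative function $\log(e^m|h(0)|/|h|)$ has average at most $m$. This is subharmonicity.
- **(L2)** The average of $|h'/h|^{3/2}$ is at most $(Cm/\rho)^{3/2}$. This follows from Lemma 6 and Minkowski's inequality.
- **(L3)** If $h$ has no zero on $[-\rho,\rho]$, its argument varies there by at most $Cm$. This follows from Lemma 6, since each zero contributes at most $\pi$.

From here on, $c$ and $C$ denote positive constants that depend only on $(\sigma,K)$, unless stated otherwise.

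**Lemma 7 (Stability).** *If two members of $\mathcal C(\sigma,K)$ have observed laws at $\mathcal W$-distance at most $\eta$, and $\eta$ is small enough, then $\|f-\tilde f\|_*\le C/\sqrt{\log(1/\eta)}$.*

***Proof of Lemma 7.*** The moment condition makes $H$ entire in both variables, with

$$|H|+|\partial_tH|\le\exp\{C(1+|z|^2+|t|^2)\}. \tag{7}$$

It also gives $p\ge c$ on $[-1,1]$. By (2) and Cauchy's estimate, $|H(z,0)|\ge c$ on a fixed complex neighbourhood of that interval. The same holds for $\tilde H$. Put $d=f-\tilde f$.

*Step 1: real arguments.* Take the right side of (3) as the version of $F$. It is $C(1+|t|)$-Lipschitz in $x$. Let $k_\delta$ be the triangular density of half-width $\delta\le1$. Then $E[k_\delta(X-x)e^{itY}]$ is within $C(1+|t|)\delta$ of $F(x,t)$. The integrand is $C(1+|t|)\delta^{-2}$-Lipschitz in $(X,Y)$. Choosing $\delta=\eta^{1/3}$ gives

$$|F-\tilde F|\le C(1+|t|)\eta^{1/3}. \tag{8}$$

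Also $|\partial_t^kF|\le C(1+|x|)^k$ for $k\le2$. A difference quotient with step $\eta^{1/6}$ then gives $|\partial_tF-\partial_t\tilde F|\le C(1+|t|+x^2)\eta^{1/6}$.

Define the entire functions

$$\Psi=H\tilde H,\qquad J=H\,\partial_t\tilde H-\tilde H\,\partial_tH,\qquad \Gamma(z,t)=J(z,t)\Psi(z,0)-J(z,0)\Psi(z,t).$$

By (3), $F\partial_t\tilde F-\tilde F\partial_tF=e^{it(f+\tilde f)}(J-id\Psi)$. So for real arguments,

$$|J-id\Psi|\le C(1+|x|+|t|)^2\eta^{1/6}.$$

The same bound holds for $|\Gamma|$, because the terms in $d$ cancel and $|\Psi|\le M^2$.

Write $\Psi_0(z)=\Psi(z,0)$, and let $D(z)=J(z,0)/(i\Psi_0(z))$. This function is meromorphic and real on $\mathbb R$, and $|D-d|\le C\eta^{1/6}$ on $[-1,1]$. Put $R=\kappa\sqrt{\log(1/\eta)}$, with $\kappa>0$ to be chosen. It suffices to prove that $|D''|\le C/R$ on $[-1,1]$.

*Step 2: complex arguments.* We use the two-constants theorem in the following form. There is an absolute $\vartheta\in(0,1)$ such that an analytic function bounded by $M_1$ on $|z|\le2R$, and by $M_0\le M_1$ on $[-2R,2R]$, is bounded by $M_0^\vartheta M_1^{1-\vartheta}$ on $|z|\le R$. Apply this to $\Gamma$ in each variable in turn, using (7). For $R\ge1$ we get

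$$|\Gamma(z,t)|\le\eta^{\vartheta^2/6}e^{CR^2}\qquad(|z|,|t|\le R).$$

Fix $|z|\le R$ with $|\Psi_0(z)|\ge e^{-2R^2}$. By (7), both $|H(z,0)|$ and $|\tilde H(z,0)|$ are at least $e^{-CR^2}$. So (L1) and (L2) apply to $H(z,\cdot)$ and $\tilde H(z,\cdot)$, with $\rho=R$ and $m=CR^2$. By Markov's inequality there is a point $|t|\le R$ at which $|\Psi(z,t)|\ge e^{-CR^2}$ and both logarithmic derivatives in $t$ are at most $CR$ in modulus. At that point,

$$iD(z)=\frac{\partial_t\tilde H}{\tilde H}-\frac{\partial_tH}{H}-\frac{\Gamma(z,t)}{\Psi(z,t)\Psi_0(z)}.$$

The last term is at most $\eta^{\vartheta^2/6}e^{CR^2}$ in modulus, with $C$ independent of $\kappa$. Choose $\kappa$ so small that this is at most one. We have proved

$$|D(z)|\le CR\quad\text{whenever } |z|\le R\text{ and }|\Psi_0(z)|\ge e^{-2R^2}. \tag{9}$$

*Step 3: the poles contribute little.* Let $\omega$ be a smooth function with values in $[0,1]$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put

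$$\chi(z)=\omega\big(-R^{-2}\log|\Psi_0(z)|\big)\;\omega(2|z|/R).$$

Then $\chi D$ is smooth with compact support, and (9) holds on the support of $\chi$. For large $R$, we have $\chi=1$ on a fixed neighbourhood of $[-1,1]$. Differentiating the Cauchy–Pompeiu formula twice gives, for $|x|\le1$,

$$|D''(x)|\le\frac2\pi\int\frac{|D|\,|\bar\partial\chi|}{|z-x|^3}\le CR\int\frac{|\nabla\chi|}{(1+|z|)^3}, \tag{10}$$

where the integrals are with respect to area.

The gradient of the second factor of $\chi$ is $O(1/R)$ and is supported on $R/2\le|z|\le R$. It contributes $O(R^{-2})$ to the last integral.

The gradient of the first factor is at most $CR^{-2}|\Psi_0'/\Psi_0|$ and is supported on $\mathcal E=\{|\Psi_0|\le e^{-R^2}\}$. For $\rho\ge1$, apply (L1) and (L2) to $\Psi_0$ with $m=C\rho^2$, taking $C$ so large that $e^m|\Psi_0(0)|\ge1$. By (L1), $\mathcal E$ fills at most a fraction $C\rho^2/R^2$ of the disc of radius $\rho$. By (L2) and Hölder's inequality,

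$$\int_{\mathcal E\cap\{|z|\le\rho\}}|\Psi_0'/\Psi_0|\le C\rho^3(\rho/R)^{2/3}.$$

Summing over the unit disc and the dyadic annuli with outer radius $\rho\le2R$, this factor contributes at most $CR^{-2}\sum_\rho(\rho/R)^{2/3}\le CR^{-2}$. So (10) is at most $C/R$. $\Box$

***Proof of Theorem 5.*** *Upper bound in (a).* For laws on $\mathbb R^2$ with bounded fourth moments, the expected $\mathcal W$-distance between the law and its empirical law is $O(n^{-1/2}\log n)$, uniformly (Fournier and Guillin, 2015, Theorem 1). By Markov's inequality and the triangle inequality, the selected law is within $\eta=n^{-1/6}$ of the true one, except with probability $O(n^{-1/6})$. The loss never exceeds $4K$. Lemma 7 gives the bound.

*Part (b).* Here constants may also depend on $c_1$ and $\beta$. Work on the same event, write $\tilde f=\hat f_n$ and $d=f-\tilde f$, and take $t=c\,\eta^{-1/(3+3\beta)}$ with $c$ small. By (8) and the hypothesis, $|\tilde F-F|\le|F|/2$ on $[-1,1]$. So the argument of

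$$\tilde F/F=e^{-itd}\tilde H/H$$

varies by at most $\pi/3$ there. Both $H(\cdot,t)$ and $\tilde H(\cdot,t)$ have modulus at least a constant times $t^{-\beta}$ on $[-1,1]$, and at most $C$ on $|z|\le4$ by (2). By (L3), their arguments vary by at most $C\log t$. Hence the oscillation of $d$ on $[-1,1]$ is at most $C\log t/t$, which is polynomially small in $n$.

*Lower bound in (a).* After rescaling $X$, we may take $\sigma=1/10$. This changes the window and $K$ only by constant factors.

The first model has $f=0$, with $X$ and $Y$ independent standard normals. For a small $a>0$ put $R=1/(2a)$. The second model will have the 1-Lipschitz curve $f_a(x)=a\min(x^2,R^2)$, for which $\|f_a\|_*\ge ca$. We construct it with an observed law within total variation $Ce^{-cR^2}$ of the first.

In the first model, $(X,Y-aX^2)$ has density $g(x,b)=e^{-S(x)}/2\pi$, where $S(x)=\{x^2+(b+ax^2)^2\}/2$. We have the exact expansion

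$$S(x+iy)=S(x)+iyS'(x)-\tfrac12y^2S''(x)-2ia^2xy^3+\tfrac12a^2y^4. \tag{11}$$

For $|x|,|b|\le2R$, the value $S''(x)=1+2ab+6a^2x^2$ lies in $[-1,9]$.

With $N$ standard normal, define

$$u_s(x,b)=E\,g(x+i\sqrt s\,N,\,b),\qquad0\le s\le\sigma^2 .$$

The quartic term in (11) justifies differentiating under the expectation and shifting the contour. The function $u_s$ is real, $u_0=g$, and $\partial_su=-\frac12\partial_x^2u$. By (11),

$$|u_s|\le g\,Ee^{9sN^2/2}\le2g\qquad(|x|,|b|\le2R). \tag{12}$$

We claim that for small $a$, $u_{\sigma^2}>0$ on the box $\mathcal B=\{|x|\le R,\ |b|\le2R\}$. The map $w\mapsto w-\sigma^2S'(w)$ is odd, with derivative at least $0.91$ on $[-2R,2R]$. So it takes the value $x$ at some $w$ in that interval. Up to a positive constant, $u_{\sigma^2}(x,b)$ is the integral over $y$ of $\exp\{(z-x)^2/2\sigma^2-S(z)\}$ along $z=x+iy$. Move the contour to $z=w+iy$. The terms linear in $y$ cancel, and we are left with a positive multiple of

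$$\int\exp\Big\{-\tfrac12\big(\sigma^{-2}-S''(w)\big)y^2-\tfrac12a^2y^4\Big\}\cos(2a^2wy^3)\,dy .$$

Here $\sigma^{-2}-S''(w)\in[91,101]$ and $|a^2w|\le a$. As $a\to0$, the integral approaches a positive Gaussian integral uniformly. This proves the claim.

Let $g^*$ be the convolution in $x$ of $u_{\sigma^2}1_{\mathcal B}$ with $\varphi_\sigma$. Fix $|x|\le R/2$ and $|b|\le2R$, and let $\xi_s$ be a Brownian motion started at $x$. By Itô's formula and (12), the process $u_s(\xi_s,b)$, stopped when $\xi$ leaves $[-R,R]$, is a bounded martingale starting at $g(x,b)$. The probability of leaving by time $\sigma^2$ is at most $Ce^{-cR^2}$. Therefore $|g(x,b)-g^*(x,b)|\le Ce^{-cR^2}$.

Outside this region, $g$ has mass at most $Ce^{-cR^2}$ by Gaussian tail bounds, and so does $g^*$ by (12). Hence $\|g-g^*\|_1\le Ce^{-cR^2}$.

Give $(A,B)$ the density proportional to $u_{\sigma^2}1_{\mathcal B}$. Its normalizing constant is $1+O(e^{-cR^2})$, so it is at most $3g\,1_{\mathcal B}$. On $\mathcal B$ we have $ax^2\le|x|/2$. The moment condition of $\mathcal C(\sigma,K)$ therefore holds for a large $K$ that does not depend on $a$. The map $(x,b)\mapsto(x,b+ax^2)$ carries $g$ to the standard normal law, and $f_a(x)=ax^2$ for $|x|\le R$. So the model with this $(A,B)$ and the curve $f_a$ has the required observed law.

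Finally take $R=C'\sqrt{\log n}$ with $C'$ large. The laws of the two samples of size $n$ are then within total variation $1/2$. Le Cam's two-point bound gives a risk of at least $\|f_a\|_*/8\ge c/\sqrt{\log n}$. $\Box$

**Remarks.** Tail conditions enter Theorems 1(b) and 4 only to exclude a quadratic difference. If all mechanisms in both models are Lipschitz, that difference is excluded automatically. These results then hold with no condition at all on the law of the hidden contributions.

The proof of Theorem 1(a) uses Gaussianity only through (2). Suppose both noise densities extend to entire functions bounded by $\exp\{C+C|\operatorname{Im}z|^\nu\}$. The same argument shows that $f-\tilde f$ is a polynomial of degree at most $\nu$. Symmetric stable laws of index greater than one have this property, so they too identify a Lipschitz curve up to an affine function, among Lipschitz curves.
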